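# Virtual Visits Need Not Be Sequential: Exact Batch-Parallel Selection in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual Losses and Virtual Means are standard ways to fill a batch of network evaluations in Monte Carlo Tree Search (MCTS). Each particle's choice depends on the choices before it, so these rules are regarded as requiring communication and sequential selection. We introduce Ranked Virtual Visits (RVV), which computes exactly the same batch without a sequential pass. With $N$ particles and $K$ actions, RVV takes $O(\log KN)$ parallel time per tree level, with work within a logarithmic factor of the usual loop. Alternatively, each particle can find its own trajectory from its index alone, at the cost of ordinary selection up to polylogarithmic factors. The key is an explicit formula for greedy selection under rankings in which every pair swaps at most once. With two swaps per pair, the problem is as hard as evaluating comparator circuits. With polynomial work, logarithmic time remains possible even when values are renormalized after every virtual loss.

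## 1 Introduction

MCTS with neural network evaluations [2] uses an accelerator efficiently only when many leaves are evaluated together. The usual way to collect these leaves is through *virtual visits* [3, 4, 5]. Each particle marks the actions it takes, which lowers their scores for later particles.

Oren et al. [1] motivate Particle MCTS (PMCTS) by three objections to this approach: (I) The particles must communicate, and those sharing a node must choose one after another. (II) The resulting visits are not known to track an improved policy. (III) Duplicate trajectories are not accounted for. Their synchronous virtual-visit baselines select sequentially and scale poorly in wall-clock time. PMCTS instead changes the selection rule to independent sampling with importance weights.

We ask whether (I) is a property of the rule or of its implementation: *can the exact virtual-visit batch be selected in parallel, or even by particles that never communicate?* Similar greedy procedures are believed to have no fast parallel algorithm [11, 12].

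We show that the answer to both questions is yes. RVV replaces a chain of $N$ dependent decisions by a computation of logarithmic parallel time, for arbitrary priors, values and visit counts. Its output is identical to that of the sequential rule, including ties. The analysis also answers (II) for Virtual Means. Our results are theoretical, and we make no claim about measured runtime.

## 2 Background

In one iteration, particles $1,\dots,N$ descend a fixed search tree of depth $d$ in index order. Each stops at an unexpanded action or a terminal state. The multiset of their trajectories is the *batch*. Expansion and backpropagation take place after the batch is complete.

### 2.1 Selection with virtual visits

Fix a node $s$ with $K\ge2$ actions. Let $M_a\ge0$ be the completed visits of action $a$, and let $m\ge\max(1,\sum_aM_a)$ be those of $s$. Write $c_a=c\,\pi_\theta(a|s)$, where $c>0$ is the PUCT coefficient and $\pi_\theta$ is the prior. If $k_a$ earlier particles have taken $a$, the $t$-th particle to arrive takes

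$$
\arg\max_a\; g_a(k_a)+\frac{c_a\,x_t}{1+M_a+k_a},\qquad x_t=\sqrt{m+t-1}. \tag{1}
$$

Ties go to the smallest $a$. We call this decision *step $t$*, and write $k(T)$ for the counts after $T$ steps.

We allow any non-increasing functions $g_a$. With action values $q_a$, the two main cases are:

- **Virtual Means:** $g_a(k)=q_a$.
- **Virtual Losses:** $g_a(0)=q_a\ge-1$, and $g_a(k)=(M_aq_a-k)/(M_a+k)$ for $k\ge1$.

Any order-preserving normalization of values that is fixed during the batch can be absorbed into $g_a$.

### 2.2 Renormalized Virtual Losses

The Virtual Losses baseline of [1] normalizes values after the losses are added. We formalize this as follows. Call $a$ *visited* if $M_a+k_a>0$. Let $\mathrm{lo}$ and $\mathrm{hi}$ be the minimum and maximum of the node's value $v\ge-1$ and the values $g_a(k_a)$ of visited actions. For a fixed $\varepsilon>0$, the term $g_a(k_a)$ in Equation 1 becomes

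$$
\frac{g_a(k_a)-\mathrm{lo}}{\max(\mathrm{hi}-\mathrm{lo},\varepsilon)} \tag{2}
$$

for visited actions, and $0$ for the others.

### 2.3 Cost model

We use a parallel machine with concurrent reads and exclusive writes (a CREW PRAM). Exact arithmetic, square roots, comparisons and evaluations of $g_a$ have unit cost. *Time* is the number of parallel steps and *work* is the total number of operations. At a node with $T$ arrivals, the usual loop makes $T$ dependent decisions with $\Theta(KT)$ work.

## 3 Ranked Virtual Visits

We want selection that (I) reproduces Equation 1 exactly, (II) has no long chain of dependent decisions, and (III) adds little work. We first give a simple algorithm for a simplified rule, then explain why it fails for Equation 1 and repair it.

### 3.1 A simple, rank-based algorithm

The decisions at a node depend on the rest of the batch only through the number of arrivals. Call $t$ the *rank* of the $t$-th arriving particle. If it takes action $a$, its rank at the child is $k_a(t-1)+1$. It therefore suffices to compute $k(T)$ quickly.

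Call the pair $(a,k)$, for $k\ge0$, a *slot*. It represents the $(k+1)$-th virtual visit to $a$ and has score

$$
f_t(a,k)=g_a(k)+\sigma_{a,k}\,x_t,\qquad \sigma_{a,k}=\frac{c_a}{1+M_a+k}.
$$

Scores are non-increasing in $k$, so each step takes the best free slot. If $x_t$ were constant, one sort would give the first $T$ decisions.

### 3.2 Enter the square root

The growth of $x_t$ changes the ranking during the batch. For example, take Virtual Means with $m=4$, all $M_a=1$, $(q_a)=(0.42,0.21,0)$ and $(c_a)=(0.2,0.4,0.6)$. The first slots have these scores:

| | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| Step 1 | **0.620** | 0.610 | 0.600 |
| Step 2 | 0.644 (taken) | 0.657 | **0.671** |

The rule takes actions 1 and 3. No fixed value of $x$ gives this result, because the middle score is always the average of the other two.

### 3.3 Ranked Virtual Visits (RVV)

RVV uses two mechanisms.

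**The overtaking scan:** Scores are affine in $x_t$, so two slots swap order at most once. Number the slots by their ranking at step 1, best first. Let $C_j(t)$ count the slots that start behind $j$ and are ahead of it at step $t$, whether or not they are free. Define

$$
D_j=\max_{1\le t\le T}\big(t-C_j(t)\big). \tag{3}
$$

These numbers do not depend on any particle's choice. We prove that

$$
j\text{ is taken by step }T\iff\text{fewer than }D_j\text{ of the slots }1,\dots,j-1\text{ are taken by step }T. \tag{4}
$$

A scan with a single counter evaluates this condition, and such a scan is a parallel prefix computation. In the example, $(D_1,D_2,D_3)=(1,1,2)$, so the scan takes slot 1, skips slot 2 and takes slot 3.

**Jump and replay:** For $T>8K$, RVV performs the first $4K$ steps. It then fills the next $T-8K$ visits with the best free slots under the single ranking of step $T-4K$. Finally, it performs the last $4K$ steps. The jump can produce incorrect counts, but the final steps always remove the error.

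Appendix A gives pseudocode.

## 4 Theoretical Analysis

We establish five results. The first three concern exact parallel selection. The fourth identifies the structure that makes it possible, and the fifth identifies the policy that the batch tracks.

**Theorem 1 (Exact batch-parallel selection (informal)).** *RVV returns the sequential batch in $O(d\log KN)$ time and $O(dKN\log KN)$ work.*

*Intuition.* The overtaking scan handles $O(K)$ steps at once. Two scans and one sort therefore handle any number of arrivals.

**Theorem 2 (Selection without communication (informal)).** *Given only the tree and its own index, a particle can compute its exact trajectory on one processor in $O(K\log^2K+K\log N)$ time per node.*

*Intuition.* View the free slots above a fixed score as a queue. Each step serves one slot. Because $x_t$ grows like a square root, slots join the queue at a rate below one, apart from a burst of at most $K$. The queue keeps emptying, which erases the effect of earlier choices.

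**Theorem 3 (Renormalized Virtual Losses (informal)).** *The batch of Equation 2 can be computed in $O(d\log KN)$ time and polynomial work.*

*Intuition.* The taken slots are described by a concave boundary, which can be maintained with a single stack.

**Theorem 4 (One swap versus two (informal)).** *Greedy selection under changing rankings is computable in logarithmic space if each pair swaps at most once. It is CC-hard if pairs may swap twice.*

*Intuition.* A second swap lets an item wait at a low rank and return later, so it can store a circuit value. CC is the class of problems reducible to comparator circuit evaluation. CC-hard problems are conjectured to have no algorithm with polylogarithmic time and polynomial work [11, 12].

**Theorem 5 (Improved-policy tracking (informal)).** *Under Virtual Means, the distribution of a node's $\Lambda$ completed and virtual visits is within $6K/\Lambda$ in total variation of the best KL-regularized policy compatible with its completed visits.*

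*Intuition.* The taken slots differ from the currently best slots in only $O(K)$ places.

Formal statements and proofs are in Appendix B. Appendix C gives the cost of a complete search.

## 5 Related Work

Virtual Losses are due to Chaslot et al. [3] and Virtual Means to Cazenave [4]. WU-UCT [5] also counts unfinished visits. These methods order the particles at each shared node. Dividing a visit budget from the root downwards is an existing idea, used in Leela Chess Zero and in RMCTS [7], which divides it according to the prior. RMCTS and PMCTS [1] obtain parallelism by changing the selection rule. In contrast, RVV preserves the rule exactly. We know of no earlier polylogarithmic-time or efficient communication-free algorithm that does so.

With fixed priorities, our problem is selection from sorted lists [8], as in proportional apportionment [9]. Offline priority queues with fixed keys also have fast parallel algorithms [10]. With arbitrary changing priorities, it contains greedy bipartite matching, which is CC-complete [11, 12]. Our hardness proof adapts the simulation of comparators by greedy matching to rankings with two swaps per pair. The one-swap condition is called *single-crossing* in social choice, where it has been used to parallelize a different problem, committee selection [13]. We have not found Equation 4 in earlier work.

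Jump and replay uses a regeneration argument of the kind familiar from queueing theory [14]. The proof of Theorem 3 uses a least action argument, as for abelian networks [15], and the classical stack representation of an envelope of lines. The regularized objective of Theorem 5 is due to Grill et al. [6]. Their quantitative bound assumes a constant target. Ours allows arbitrary initial counts and a regularization weight that changes at every step, while the values stay fixed within the batch.

## 6 Conclusions and Future Work

Virtual-visit selection can be reproduced exactly in logarithmic time per level, or by independent particles. The sequential loop is thus an implementation choice. This does not affect the comparisons of search quality at equal budgets in [1].

Two questions remain. (I) The practical speed of RVV has to be measured. Jump and replay applies only above $8K$ arrivals, so for small batches in games such as Go, the overtaking scan is the relevant mechanism. (II) For Equation 2 we prove only polynomial work. We do not know whether the work bound of Theorem 1 or the bound of Theorem 2 extends to it.

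## References

[1] Y. Oren, V. Vadocz, J. A. de Vries, W. Böhmer, M. T. J. Spaan, H. Baier. Particle Monte Carlo Tree Search. arXiv:2605.08982, 2026.

[2] D. Silver et al. A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play. *Science*, 2018.

[3] G. Chaslot, M. Winands, H. J. van den Herik. Parallel Monte-Carlo tree search. *Computers and Games*, 2008.

[4] T. Cazenave. Batch Monte Carlo Tree Search. arXiv:2104.04278, 2021.

[5] A. Liu et al. Watch the unobserved: A simple approach to parallelizing Monte Carlo tree search. *ICLR*, 2020.

[6] J.-B. Grill et al. Monte-Carlo tree search as regularized policy optimization. *ICML*, 2020.

[7] K. Frankston, B. Howard. Accelerating Monte-Carlo tree search with optimized posterior policies. arXiv:2601.01301, 2026.

[8] G. Frederickson, D. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *JCSS*, 1982.

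[9] Z. Cheng, D. Eppstein. Linear-time algorithms for proportional apportionment. *ISAAC*, 2014.

[10] M. Atallah, M. Goodrich, S. R. Kosaraju. Parallel algorithms for evaluating sequences of set-manipulation operations. *JACM*, 1994.

[11] E. Mayr, A. Subramanian. The complexity of circuit value and network stability. *JCSS*, 1992.

[12] S. Cook, Y. Filmus, D. T. M. Lê. The complexity of the comparator circuit value problem. arXiv:1208.2721, 2012.

[13] Z. Fitzsimmons, Z. R. Hassan, E. Hemaspaandra. On the parallelizability of approval-based committee rules. arXiv:2501.15006, 2025.

[14] R. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 1962.

[15] B. Bond, L. Levine. Abelian networks I. Foundations and examples. *SIAM J. Discrete Math.*, 2016.

[16] R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.

[17] M. Atallah, R. Cole, M. Goodrich. Cascading divide-and-conquer: A technique for designing parallel algorithms. *SIAM J. Comput.*, 1989.

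[18] R. Ladner, M. Fischer. Parallel prefix computation. *JACM*, 1980.

[19] M. Overmars, J. van Leeuwen. Maintenance of configurations in the plane. *JCSS*, 1981.

[20] I. H. Sudborough. On the tape complexity of deterministic context-free languages. *JACM*, 1978.

[21] P. Dymond, W. Ruzzo. Parallel RAMs with owned global memory and deterministic context-free language recognition. *JACM*, 2000.

## A Pseudocode

Running Equation 1 from any count vector $w$ is another instance of Equation 1, with parameters $m+\sum_aw_a$, $M_a+w_a$ and $g_a(w_a+\cdot)$. We call this *restarting from $w$*. It preserves the assumptions of Section 2.1 and the ranking of the remaining slots.

**Algorithm 1: Advance$(w,T)$**

1. Restart from $w$.
2. Build the candidate set $J$ of Lemma 3 and sort it by the ranking at step 1.
3. Compute $D_j$ for every $j\in J$, counting only slots of $J$ (Equation 3).
4. Set $F_1=0$ and compute $F_{j+1}=F_j+\mathbf 1[F_j<D_j]$ by parallel prefix.
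5. Return $w$ plus the counts of the slots with $F_j<D_j$.

**Algorithm 2: Counts$(T)$**

1. If $T=0$, return $0$. If $T\le8K$, return Advance$(0,T)$.
2. *Warm-up:* set $w\gets$ Advance$(0,4K)$.
3. *Jump:* add to $w$ the $T-8K$ free slots ranked highest at step $T-4K$.
4. *Replay:* return Advance$(w,4K)$.

## B Formal Theoretical Analysis

We use the following published results.

- **(R1)** Sorting $n$ keys takes $O(\log n)$ time and $O(n\log n)$ work [16]. Within the same bounds one can count, for each of $n$ planar points, the points exceeding it in both coordinates [17].
- **(R2)** All prefixes of an associative product of $n$ terms can be computed with $O(n)$ products in $O(\log n)$ rounds [18].
- **(R3)** One processor finds the $u$-th largest entry of $K$ sorted, randomly accessible lists in $O(K\log 2u)$ time [8].
- **(R4)** One processor maintains the upper envelope of $K$ lines in $O(\log^2K)$ time per insertion, deletion or query at a point [19].
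- **(R5)** Suppose a deterministic machine with logarithmic workspace and one additional stack decides a language in polynomial time. Then a CREW PRAM decides it in logarithmic time with polynomially many processors [20, 21].

Give each slot the key $\kappa_t(a,k)=(f_t(a,k),-a,-k)$, ordered lexicographically. Keys are strictly decreasing in $k$ and non-decreasing in $t$. Step $t$ takes the free slot with the largest key.

Let $S_t$ be the set taken in the first $t$ steps. Let $\mathrm{Top}_t(n)$ be the set of $n$ slots with the largest keys at step $t$, and let $z_t$ be the $t$-th largest key at step $t$. Only $t-1$ slots are taken before step $t$, so

$$
\text{the slot taken at step }t\text{ lies in }\mathrm{Top}_t(t)\text{ and has }\kappa_t\ge z_t. \tag{5}
$$

### B.1 The overtaking scan

**Lemma 1.** *Let $\succ_1,\dots,\succ_T$ be strict rankings of $n\ge T$ items in which each pair swaps at most once. Number the items so that $1\succ_1\dots\succ_1n$. Step $t$ takes the best free item under $\succ_t$. Put $C_j(t)=|\{l>j:l\succ_tj\}|$ and $F_j=|S_T\cap\{1,\dots,j-1\}|$. Then $j\in S_T$ if and only if $F_j<D_j$.*

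*Proof.* If $l>j$ and $l\succ_tj$, then $l$ stays ahead of $j$ at all later steps.

Suppose $j\notin S_T$, and fix $t\le T$. At most $F_j$ of the first $t$ items taken have index below $j$. Each of the others was ahead of the free item $j$ when it was taken, and is still ahead at step $t$. Hence $t\le F_j+C_j(t)$. Maximizing over $t$ gives $D_j\le F_j$.

Suppose $j\in S_T$. Let $t\le T$ be the last step that takes an item $i\le j$. If $i<j$, then $j$ was taken earlier, while $i$ was free, so $j\succ_ti$. Thus, whether or not $i=j$, every item counted by $C_j(t)$ is ahead of $i$ at step $t$ and must already be taken. All $F_j+1$ items of $S_T\cap\{1,\dots,j\}$ are also taken by step $t$. Hence $t\ge F_j+1+C_j(t)$, and $D_j>F_j$. ∎

The lemma applies to slots, because a difference of two scores is monotone in $t$ and the tie-breaking is fixed.

**Lemma 2.** *Let $1\le u\le t$, $n\ge1$ and $\delta\ge\frac{t-u}{2(m+u-1)}$. Let $b$ be the count vector of $\mathrm{Top}_u(n)$, and let $z$ be its smallest key at step $u$. Every slot with $\kappa_t(a,k)\ge z$, and in particular every slot of $\mathrm{Top}_t(n)$, satisfies*

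$$
k<b_a+\delta(1+M_a+b_a). \tag{6}
$$

*If $m\ge2K+2$, it follows that*

$$
|\{j:\kappa_t(j)\ge z_u\}|<u+K+\tfrac34(t-u). \tag{7}
$$

*Proof.* Concavity of the square root gives $x_t\le(1+\delta)x_u$. If Equation 6 fails, then $k\ge b_a$ and $1+M_a+k\ge(1+\delta)(1+M_a+b_a)$. Since $g_a$ is non-increasing, $\kappa_t(a,k)\le\kappa_u(a,b_a)<z$. The $n$ slots of $\mathrm{Top}_u(n)$ still have keys at least $z$ at step $t$, so the slots of $\mathrm{Top}_t(n)$ do too.

Now take $n=u$ and the smallest permitted $\delta$. Fewer than $u+K+\delta(K+m+u)$ slots satisfy Equation 6. If $m\ge2K+2$, then $K+m+u\le\frac32(m+u-1)$, which gives Equation 7. ∎

**Lemma 3.** *For each power of two $\tau\le T$, including $\tau=1$, let $b^\tau$ be the count vector of $\mathrm{Top}_\tau(2\tau)$. Put $b_a=\max_\tau b_a^\tau$ and $\delta=\frac{T}{2(m+T)}$. The set $J$ of slots satisfying Equation 6 contains $S_T$, and $|J|\le6T+2K$.*

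*Proof.* For $t\le T$, choose $\tau$ with $\tau\le t<2\tau$. By Equation 5, step $t$ takes a slot of $\mathrm{Top}_t(2\tau)$. We have $\frac{t-\tau}{2(m+\tau-1)}\le\frac{\tau-1}{2(m+\tau-1)}\le\delta$, so Lemma 2 places this slot in $J$. Since $\sum_ab_a\le\sum_\tau2\tau<4T$,

$$
|J|\le4T+K+\delta(K+m+4T)\le6T+2K.\qquad∎
$$

Deleting slots outside $S_T$ changes none of the first $T$ decisions. Lemmas 1 and 3 therefore prove that Algorithm 1 performs exactly $T$ steps of Equation 1.

### B.2 Jump and replay

**Lemma 4.** *Let $m\ge2K+2$ and $u=T-4K\ge1$. Performing steps $u+1,\dots,T$ from the taken set $\mathrm{Top}_u(u)$ produces $S_T$.*

*Proof.* Let $r$ be the first minimizer of $z_1,\dots,z_T$. By Equation 7, fewer than $r+4K$ slots have $\kappa_{r+4K}\ge z_r$. Hence $z_{r+4K}<z_r$, which forces $r+4K>T$. Thus $r>u$.

Consider either the true run or the modified run just before step $r$. Each of its $r-1$ taken slots has $\kappa_t\ge z_t$ for some $t<r$. For the slots of $\mathrm{Top}_u(u)$ this holds with $t=u$. For slots taken by a step it holds by Equation 5, whose argument applies to both runs. Each taken slot therefore has $\kappa_r\ge z_t>z_r$.

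Exactly $r-1$ slots have $\kappa_r>z_r$. So the two runs have the same taken set before step $r$, and they agree afterwards. ∎

The warm-up of Algorithm 2 increases $m$ by $4K$. Lemma 4 then applies to the restarted instance with horizon $T-4K$. This proves that Algorithm 2 returns $k(T)$.

### B.3 Exact parallel selection

**Theorem 1 (Exact batch-parallel selection (formal)).** *Under Equation 1, $k(T)$ can be computed in $O(\log KT)$ time and $O(KT\log KT)$ work. The batch can be computed in $O(d\log KN)$ time and $O(dKN\log KN)$ work.*

*Proof.* First consider Algorithm 1 with $T\le8K$. To find $b^\tau$, sort the $2\tau K$ slots with $k<2\tau$. These sorts run simultaneously and have total size $O(KT)$. Lemma 3 gives $|J|=O(K)$.

For each $t\le T$, apply (R1) to the points $(j,\kappa_t(j))$ to obtain all $C_j(t)$. Parallel maxima then give all $D_j$.

Since $D_j\le T$, the map $F\mapsto F+\mathbf 1[F<D_j]$ sends $\{0,\dots,T\}$ to itself. Store it as a table. Composing two tables takes constant time and $O(T)$ work, so (R2) gives all $F_j$ with $O(KT)$ work. Every stage meets the claimed bounds.

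For $T>8K$, Algorithm 2 makes two such calls and one sort of at most $KT$ slots.

To obtain the batch, give $N$ arrivals to the root and process the tree level by level. The count of each action is the number of arrivals at its child. Arrivals on one level sum to at most $N$, and prefix sums allocate processors to the nodes that receive any. Each level thus takes $O(\log KN)$ time and $O(KN\log KN)$ work. ∎

**Theorem 2 (Selection without communication (formal)).** *Under Equation 1, one processor with an index $n\le N$ and read-only access to the tree can compute the trajectory of particle $n$ in $O(K\log^2K+K\log N)$ time per node.*

*Proof.* Start at the root with rank $t=n$. At each node compute $k(t-1)$, take the action $a$ given by Equation 1, and continue with rank $k_a(t-1)+1$. Particles pass each node in index order, so induction on depth shows that the ranks and actions are correct.

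To compute $k(t-1)$, use Algorithm 2, but perform its at most $8K$ steps one at a time. Keep the first free slot of each action as a line in the structure of (R4). Subtracting a symbolic infinitesimal $a\epsilon$ from the line of action $a$ implements the tie-breaking. Each step uses one query, one deletion and one insertion, for $O(K\log^2K)$ time in total.

For the jump, find the threshold key with (R3) and each action's count by binary search. This takes $O(K\log 2N)$ time. ∎

### B.4 Renormalized Virtual Losses

**Theorem 3 (Renormalized Virtual Losses (formal)).** *Under Equation 2, $k(T)$ can be computed in $O(\log KT)$ time and $(KT)^{O(1)}$ work. The batch can be computed in $O(d\log KN)$ time and $d\,(KN)^{O(1)}$ work.*

*Proof.* The second claim follows from the first as in Theorem 1. We first prove the first claim when all actions count as visited, for arbitrary non-increasing $g_a$.

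**Setup.** Call the sets $S_0,\dots,S_T$ *states*. In state $S$, the rule takes the free slot $j$ maximizing $g_j+\sigma_jX$, where $g_{(a,k)}=g_a(k)$ and

$$
X=\max(\mathrm{hi}-\mathrm{lo},\varepsilon)\sqrt{m+|S|}>0.
$$

Keep the $n=K(T+1)$ slots with $k\le T$. Let $\tilde g_j$ be $g_j$ minus a positive infinitesimal times the lexicographic position of $j$. Using $\tilde g_j$ in the scores implements the tie-breaking and removes all ties. Number the slots by decreasing $\tilde g_j$.

A slot $l>j$ beats $j$ at $X$ exactly when

$$
\sigma_l>\theta_{j,X}(l):=\sigma_j+(\tilde g_j-\tilde g_l)/X.
$$

Let $U(j,X)$ be the set of these slots. It grows with $X$.

For any set $A$ of slots, let $\mathrm{lo}(A)$ be the minimum of the initial $\mathrm{lo}$ and all $g_a(k+1)$ with $(a,k)\in A$. In a state, this is the current $\mathrm{lo}$. The current $\mathrm{hi}$ is the maximum of $v$ and the value $g_j$ of the first free slot.

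**A scan over slots.** Scan $j=1,\dots,n$, starting from $S=\emptyset$. We maintain that $S$ is a state, and that each $i<j$ is either in $S$ or *rejected*, meaning that $i\notin S_T$.

If $j\in S$, move on. Otherwise, continue the true run from $S$ until it takes $j$ or reaches step $T$. Throughout, the first free slot is the first rejected slot, or $j$ if there is none. So $\mathrm{hi}$ equals a known constant $h$. Define

$$
\Psi(A)=\max(h-\mathrm{lo}(A),\varepsilon)\sqrt{m+|A|},\qquad A_0=S,\qquad A_{p+1}=S\cup U(j,\Psi(A_p)).
$$

The function $\Psi$ is monotone under inclusion, so the sets $A_p$ increase to a fixed point $A^*$ within $n$ iterations.

Suppose the run is in a state $A$ with $S\subseteq A\subseteq A^*$ and $|A|<T$. The next slot taken is not rejected. It is therefore either $j$ or a member of $U(j,\Psi(A))\subseteq A^*$. If it is $j$, then $U(j,\Psi(A))\subseteq A$. Induction then gives $A_p\subseteq A$ for every $p$, so $A=A^*$.

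The run thus stays inside $A^*$ until it takes $j$, and can take $j$ only from $A^*$. Consequently, $j\in S_T$ if and only if $|A^*|<T$. In that case we *accept* $j$, put $X_j=\Psi(A^*)$ and replace $S$ by the state $A^*\cup\{j\}$. Otherwise we reject $j$ and keep $S$. The scan ends with $S=S_T$.

We implement the scan in two phases. Every $X$ is specified by $h$, a value of $\mathrm{lo}$ and a set size, so there are polynomially many possibilities. We first tabulate in parallel all comparisons among $v$, the values $g_a(k)$ for $k\le T+1$, the slopes $\sigma_l$ and the thresholds $\theta_{j,X}(l)$. Both phases read this table and keep $j$, $|S|$, $h$ and $\mathrm{lo}(S)$ as indices in logarithmic workspace.

**Up to the first rejection.** Let $\Theta(l)$ be the minimum of $\theta_{i,X_i}(l)$ over accepted $i<j$, or $+\infty$ if there are none. A slot $l\ge j$ belongs to $S$ exactly when $\sigma_l>\Theta(l)$. Keep a stack with one cell for each $l\ge j$, with $j$ on top. The cell names a pair $(i,X_i)$ attaining $\Theta(l)$, or holds $+\infty$. If $j\in S$, pop its cell and move on.

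Suppose $j\notin S$. As functions of $\tilde g_l$, $\Theta$ is concave and $\theta_{j,X}$ is affine. Also $\theta_{j,X}(j)=\sigma_j\le\Theta(j)$. Hence

$$
I(X)=\{l\ge j:\theta_{j,X}(l)\le\Theta(l)\}
$$

is an interval starting at $j$, and it grows with $X$. Inside $I(X)$, membership in $S$ implies membership in $U(j,X)$. Outside it, membership in $U(j,X)$ implies membership in $S$. Therefore

$$
|S\cup U(j,X)|=|S|-|S\cap I(X)|+|U(j,X)\cap I(X)|.
$$

The values $X=\Psi(A_p)$ are non-decreasing. As they grow, pop the cells of $I(X)$ and count those whose slots are in $S$. The last term above and $\mathrm{lo}(U(j,X))$ can be recomputed from the table. This gives $|A_{p+1}|$ and $\mathrm{lo}(A_{p+1})$. Stop when the size no longer changes.

On acceptance, push one cell $(j,X_j)$ for each slot of $I(X_j)\setminus\{j\}$. This restores the stack invariant. On rejection, end the phase and call the current state $S^0$. A rejection occurs because $n>T$, and the rejected slot is the first slot outside $S^0$.

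**After the first rejection.** Now $h$ never changes, so $X_i$ is non-decreasing over the slots accepted in this phase. Let $i<i'$ be two of them. Since $i'\notin U(i,X_i)$, slot $i$ beats $i'$ at $X_i$. Every $l>i'$ in $U(i,X_i)$ therefore lies in $U(i',X_i)\subseteq U(i',X_{i'})$.

It follows that a slot $l\ge j$ belongs to $S$ exactly when it belongs to $S^0$, or to $U(i,X_i)$ for the latest slot $i$ accepted in this phase. Given $S^0$ as input, this phase needs only logarithmic workspace.

Both phases run in polynomial time. To output a set, run one copy of the phase for each slot, recording whether any acceptance adds that slot. Applying (R5) to the two phases in turn gives the claimed bounds.

**Unvisited actions.** Apply the preceding algorithm to the initially visited actions alone, for all horizons up to $T$ in parallel. Find the first step at which the full rule prefers an unvisited action. This is step 1 if no action is visited. The two runs agree before that step, and we are done if there is no such step.

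After that step, $\mathrm{lo}=-1$ permanently. An unvisited action then has the same score as a visited action with $g_a\equiv-1$, and treating it as one changes neither $\mathrm{lo}$ nor $\mathrm{hi}$. Restart and apply the algorithm once more. ∎

### B.5 One swap versus two

**Theorem 4 (One swap versus two (formal)).** *Given strict rankings $\succ_1,\dots,\succ_T$ of at least $T$ items, consider deciding whether greedy selection leaves a specified item free. If each pair swaps at most once, the problem is in logarithmic space. If each pair swaps at most twice, it is CC-hard under logarithmic-space reductions.*

*Proof.* The scan of Lemma 1 uses a constant number of counters, which proves the first claim.

For the second, we reduce from comparator circuit evaluation, the defining complete problem of CC. A gate replaces the bits on two distinct wires by their AND and their OR. We represent each wire by an item that is free exactly when its bit is 1.

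The input items are *born* in a fixed order before step 1. Those with bit 0 are regarded as taken, and are deleted from the final instance. A gate with current items $y,y'$ uses two steps. In the first, $y$ and then $y'$ *retire*, and a new item $o$ is born. In the second, a new item $e$ is born. After these events, each step ranks the items as follows:

1. retired items, earliest retirement first;
2. other born items, latest birth first;
3. unborn items, earliest birth first.

Consider any pair. Before either item retires, their order changes at most once, at the later birth. Once one retires, it stays ahead permanently. Each pair thus swaps at most twice.

Assume inductively that, before a gate, all retired items are taken and all unborn items are free. The first step takes the first free item among $y,y',o$. Afterwards $y$ is taken, $y'$ is free exactly when both inputs were free, and $o$ is free exactly when at least one was. The second step takes $y'$ if it is free, and otherwise takes $e$.

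Now $y$ and $y'$ are taken, $e$ represents the AND, and $o$ represents the OR. No other item is affected, so the induction continues. The output wire's final item is free exactly when the circuit outputs 1. Births and retirements can be read from the gate list in logarithmic space. ∎

### B.6 Improved-policy tracking

**Theorem 5 (Improved-policy tracking (formal)).** *Use Virtual Means with $\pi_\theta(\cdot|s)>0$ and $T\ge1$. Put $\Lambda=T+\sum_aM_a$ and $\hat\mu_a=(M_a+k_a(T))/\Lambda$. Let $\mu^*$ maximize*

$$
\sum_a\mu_aq_a-\frac{c\,x_T}{\Lambda}\,D_{\mathrm{KL}}\big(\pi_\theta(\cdot|s)\,\|\,\mu\big)
$$

*over distributions with $\mu_a\ge M_a/\Lambda$ for all $a$. Then $\frac12\|\hat\mu-\mu^*\|_1\le6K/\Lambda$.*

*Proof.* We first show that

$$
|\mathrm{Top}_T(T)\setminus S_T|\le5K. \tag{8}
$$

Suppose $m\ge2K+2$, and let $r$ minimize $z_1,\dots,z_T$. Both $S_T$ and $\mathrm{Top}_T(T)$ lie in $\{j:\kappa_T(j)\ge z_r\}$. By Equation 7 this set has fewer than $T+K$ elements. So the left side of Equation 8 is below $K$.

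For general $m$, Equation 8 is immediate when $T\le4K$. Otherwise restart after $4K$ steps. The preceding case shows that $S_T$ misses fewer than $K$ of the best $T-4K$ slots outside $S_{4K}$, ranked at step $T$. The set $\mathrm{Top}_T(T)\setminus S_{4K}$ contains at most $4K$ further slots. This proves Equation 8.

Put $n_a=\Lambda\mu_a^*>0$. The optimality conditions give a number $y$ with $q_a+c_ax_T/n_a\le y$ for all $a$, with equality when $n_a>M_a$. Hence $f_T(a,k)\ge y$ exactly when $k+1\le n_a-M_a$.

The set $B$ of these slots has counts $\lfloor n_a-M_a\rfloor$ and at most $T$ elements, so $B\subseteq\mathrm{Top}_T(T)$. Therefore

$$
\tfrac\Lambda2\|\hat\mu-\mu^*\|_1=\sum_a\big(n_a-M_a-k_a(T)\big)_+\le K+|B\setminus S_T|\le6K.\qquad∎
$$

## C Worst-Case Complexity Analysis

Following [1], treat $K$ as constant and a batched network evaluation as one operation. Let $N\ge2$. In a search of $M$ iterations the depth is at most $M$, and backpropagation takes $O(M+\log N)$ time per iteration.

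**Sequential selection:** Sending the particles down one after another gives $O(M^2N)$ total time.

**RVV:** Theorem 1 gives $O(M^2\log N)$ total time, with a logarithmic increase in selection work.

**RVV with tables:** Compute $k(T)$ for every node and every $T\le N$ simultaneously, using Theorem 1 or Theorem 3. Consecutive count vectors give the action and the child rank for every arrival rank. Each particle then descends with one lookup per level. The total time is $O(M^2+M\log N)$. This equals the time bound proved for PMCTS in [1], at the price of polynomially more work.
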